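# Greedy Coordinate and Top-$K$ Methods Cannot Be Accelerated Under Approximate Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy coordinate descent and Top-$K$ sparsified gradient descent use only the largest partial derivatives of the objective. For randomly chosen coordinates, momentum reduces the complexity from $d\kappa$ to $d\sqrt\kappa$, where $d$ is the dimension and $\kappa$ is the condition number. It has been open whether greedy coordinates alone allow such a gain. We prove that they do not, once the selection has any fixed relative tolerance. If each query returns one nearly largest partial derivative with its exact value, then every randomized algorithm needs $\tilde\Omega(d\kappa)$ queries for all $\kappa$ polynomial in $d$. Plain greedy descent matches this bound up to logarithmic factors. For Top-$K$, the corresponding bound $\tilde\Omega(d\kappa/K)$ holds when $\kappa$ is a power of $d/K$. We also cover smooth convex problems, the Gauss–Southwell–Lipschitz rule, and exact Top-1 sparsification of unbiased stochastic gradients. Exact selection from noiseless gradients is not covered.

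## I. Introduction

Many large-scale learning algorithms update or transmit only a few entries of the gradient in each iteration. Consider the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x),\tag{1}$$

where $f$ is $L$-smooth and $\mu$-strongly convex, and let $\kappa=L/\mu$. For a set $S$ of coordinates, let $\nabla_S f$ be the gradient with its entries outside $S$ set to zero. Greedy descent performs

$$x^{k+1}=x^k-\frac1L\nabla_{S_k}f(x^k),\tag{2}$$

where $S_k$ indexes the $K$ partial derivatives of largest magnitude. This is Gauss–Southwell coordinate descent for $K=1$, and Top-$K$ sparsification without error feedback in general.

In practice the largest entries are often found approximately, for instance by nearest-neighbor search [1], [2]. Let $\|v\|_{(K)}$ be the Euclidean norm of the $K$ entries of $v$ with largest magnitude. The selection then only guarantees

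$$\|\nabla_{S_k}f(x^k)\|\ge(1-\delta)\|\nabla f(x^k)\|_{(K)}.\tag{3}$$

For any $\delta\le1/2$, method (2) still halves the optimality gap in $O(d\kappa/K)$ iterations.

A method that chooses its own coordinates can do much better. It can assemble a gradient from $\lceil d/K\rceil$ pieces and run Nesterov's method, at a cost of $O(d\sqrt\kappa/K)$. This suggests adding momentum to (2), which leads to updates of the form

$$x^{k+1}=x^0-\sum_{j\le k}\gamma_{k,j}\nabla_{S_j}f(x^j).\tag{4}$$

Lu, Freund and Mirrokni [3] proposed such a method and observed fast convergence, but proved an accelerated rate only under an additional technical condition. The unconditional accelerated rates in [3], [4] use an extra, randomly chosen coordinate. Whether greedy coordinates are enough has remained unanswered.

### A. Contributions

We show that no algorithm can be accelerated under (3), for any fixed $\delta>0$. The algorithm may be randomized, may query arbitrary points, and receives exact values of the selected partial derivatives. For $K=1$, we determine the complexity to be $\tilde\Theta(d\kappa)$ for all polynomially bounded $\kappa$. For general $K$, we show that (2) is optimal up to logarithmic factors when $\kappa$ is a power of $d/K$. In particular, no guarantee of the form $\mathrm{poly}(d)\,\kappa^{1-c}$ with $c>0$ is possible. We apply the construction to smooth convex problems, to selection weighted by coordinate-wise smoothness constants, and to sparsified stochastic gradients.

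### B. Organization

Section II discusses earlier work. Section III states the key lemma and the main lower bound, and Section IV gives the three applications. Section V contains the proofs, and Section VI concludes.

## II. Related Works

We compare our results with three lines of research.

### A. Accelerated Coordinate Methods

Randomized coordinate descent was accelerated by Nesterov [5] and by Lee and Sidford [6]. Nutini et al. [2] analyzed the Gauss–Southwell rule, its approximate version (3), and a version weighted by coordinate-wise smoothness constants. The semi-greedy methods of [3], [4] take the descent step along a greedy coordinate and the momentum step along a random one. Our result shows that, under approximate selection, some such additional information is necessary.

### B. Biased Compression

Gradient descent with a biased compressor has a non-accelerated linear rate on a single node [7], [8]. When workers may compress vectors other than the gradient, such as residuals, accelerated rates and nearly matching lower bounds are known [9]. These scale as $\sqrt\kappa$. We consider a worker that sparsifies the gradient itself, and prove a bound linear in $\kappa$ against every server algorithm.

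### C. Inexact Gradients

An answer satisfying (3) is a gradient with relative error below one. Acceleration under small relative errors is studied in [10], [11], and lower bounds for relative-error oracles are studied in [12]. Such oracles may report false values, so lower bounds for them do not transfer to our truthful oracle.

Our proof borrows several general ideas. Nesting problems at different scales recalls the Klee–Minty cube [13]. Reusing a cached answer while it remains good enough is the idea of lazy oracles [14]. We use a smooth analogue of lossless expanders [15], and a counting argument in the style of [16].

## III. Lower Bounds for Methods with Greedy Coordinates

We begin with the assumptions on the objective and on the oracle.

**Assumption 1 (Smoothness and strong convexity).** The function $f$ is twice differentiable and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$. Its minimum value is $f^\star$.

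**Assumption 2 ($\delta$-greedy oracle).** At a query $x$, the oracle returns a set $S$ with $|S|\le K$ that satisfies (3), together with the exact values $\partial_if(x)$ for $i\in S$. The choice of $S$ may depend on earlier queries.

An algorithm chooses $N$ queries adaptively, possibly at random, and then outputs any point $\hat x$. Its computation and memory are unlimited. It does not see function values, since finite differences would reveal the whole gradient.

Throughout, $[v]=\|v\|_{(K)}/\sqrt K$ and $\operatorname{sign}(0)=1$. Note that $[v]=\|v\|_\infty$ when $K=1$.

***Key lemma for greedy oracles.*** Our hard function has $D$ levels of variables with increasing curvature. Informative derivatives of one level are selected only when the gradient of the next level is small. Making it small requires knowing many hidden signs, and these change when the earlier variables move. The oracle repeats its selection until they do move. Each new reading at one level therefore costs about $\nu$ readings at the next, while each level multiplies the condition number by only about $\nu$.

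**Lemma 1.** *For every integer $D\ge1$ there is a constant $C$ with the following property. Let $d\ge2$, and let $J,K,\nu,\Lambda$ be positive integers with*

$$\min(J,K)=1,\qquad \Lambda\ge C\log d,\qquad J\nu K\Lambda^{3D+1}\le d.$$

*Put $n=J\nu K\Lambda^3$. There exist a random function $f$, a random sign vector $s$ indexed by $n$ fixed coordinates, and a list oracle as follows. Call $x$ informed if $\operatorname{sign}(x_i)=s_i$ on at least $3n/4$ of these coordinates.*

1. *Assumption 1 holds with $\mu=1/2$ and $L/\mu\le3(\nu\Lambda^{12D})^{D-1}$. Also, $f(0)-f^\star\le9n$.*
2. *If $x$ is not informed, then $[\nabla f(x)]\ge1/2$ and $f(x)-f^\star\ge n/48$.*
3. *At each query $x$, the list oracle forms a set of visible coordinates and a vector $\tilde g$ supported on it, with*
$$[\tilde g-\nabla f(x)]\le\frac D\Lambda\max\{1,[\nabla f(x)]\}.\tag{5}$$
*It returns $(i,\tilde g_i,\partial_if(x))$ for the $2K$ largest and the $2K$ smallest visible entries of $\tilde g$, in signed order.*
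4. *Suppose that an algorithm makes at most $J\nu^D$ queries to the list oracle. With probability at least $3/4$, neither its output nor any of its queries is informed.*

*Proof.* See Section V-A. ∎

For the rest of Sections III and IV, fix an integer $p\ge1$, a tolerance $\delta\in(0,1/2]$ and a dimension $d\ge2$. Define

$$\Lambda=\lceil C_p\,\delta^{-1}\log d\rceil,\qquad E=14(p+1)^2,$$

where $C_p$ is a sufficiently large constant depending only on $p$. Our main result follows.

**Theorem 1.** *Let $\mu,\Delta>0$ and $\kappa=L/\mu\ge3$. Suppose that $N\ge1$ satisfies one of the following conditions.*

1. *(Greedy coordinate descent) $K=1$, $\kappa\le d^p$, and*
$$N\le d\kappa/\Lambda^E.$$
2. *(Top-$K$ sparsification) $1\le K\le d$, and*
$$N\le\min\{(d/K)^{p+1},\ \kappa^{1+1/p}\}/\Lambda^E.$$

*Then, for every randomized algorithm with $N$ queries, there are a function and an oracle satisfying Assumptions 1 and 2 such that $f(0)-f^\star\le\Delta$ and*

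$$\mathbf P\big(f(\hat x)-f^\star\ge\Delta/600\big)\ge3/4.\tag{6}$$

*Proof.* See Section V-B. ∎

For comparison, one step of (2) decreases $f$ by at least

$$\frac{\|\nabla_{S_k}f(x^k)\|^2}{2L}\ge\frac{(1-\delta)^2K}{d\kappa}\,\big(f(x^k)-f^\star\big).$$

Hence $O(d\kappa/K)$ queries suffice. For fixed $p$ and $\delta$, part 1 is tight up to a power of $\log d$, and so is part 2 when $\kappa=(d/K)^p$. Taking $p$ large excludes every guarantee of the form $(d/K)^a\kappa^{1-c}$ with $c>0$.

**Remark 1.** The tolerance may tend to zero. If $\delta=d^{-o(1)}$, part 1 still requires $(d\kappa)^{1-o(1)}$ queries.

**Remark 2.** Our oracle gives the same answer whenever a query is repeated. Against a deterministic algorithm, the selection can therefore be taken to be a fixed function of $x$.

## IV. Applications

We give three consequences of the construction, all for $K=1$.

### A. Smooth Convex Problems

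Without strong convexity, the goal in [3], [4] is to improve the rate of greedy descent from $1/N$ to $1/N^2$. The next result rules this out under (3), for update (4) and for every other method.

**Proposition 1.** *Let $L,R>0$ and $3\le N\Lambda^E/d\le d^p$. For every randomized algorithm with $N$ queries, there are a convex $L$-smooth function and a $\delta$-greedy oracle as follows. The set $\{f\le f(0)\}$ lies within distance $R$ of the minimizer, and with probability at least $3/4$,*

$$f(\hat x)-f^\star\ge\frac{dLR^2}{1200\,\Lambda^EN}.$$

*Proof.* Apply part 1 of Theorem 1 with $\kappa=N\Lambda^E/d$, $\mu=L/\kappa$ and $\Delta=\mu R^2/2$. Strong convexity gives the bound on the sublevel set. ∎

### B. The Gauss–Southwell–Lipschitz Rule

The rule used in [2], [3] maximizes $|\partial_if|/\sqrt{L_i}$, where $L_i$ is the smoothness constant along coordinate $i$. It removes any ill-conditioning caused by diagonal scaling. The lower bound survives, because all the $L_i$ can be made nearly equal.

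**Proposition 2.** *Let $\mu,\Delta>0$, $6\Lambda\le\kappa\le d^p$ and $1\le N\le d\kappa/(2\Lambda^{E+1})$. For every randomized algorithm with $N$ queries, there are a $\mu$-strongly convex $F$ with $F(0)-F^\star\le\Delta$ and a $\delta$-greedy oracle such that (6) holds for $F$. Moreover, for some $L_c\le\kappa\mu$,*

$$(1-\delta)L_c\le\partial_i^2F(x)\le L_c\quad\text{for all } i \text{ and } x.$$

*Proof.* See Section V-C. ∎

On this function, the oracle implements the weighted rule with tolerance $2\delta$. By contrast, accelerated randomized coordinate descent needs only $O(d\sqrt\kappa)$ partial derivatives [5], [6].

### C. Sparsified Stochastic Gradients

We finally let the selection be exact and the gradient be slightly noisy. At a query $x$, a worker draws $G$ with

$$\mathbf E[G\mid\text{past}]=\nabla f(x),\qquad |G_i-\partial_if(x)|\le\delta|\partial_if(x)|\quad\text{for all } i.\tag{7}$$

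The law of $G$ may depend on the past. The worker sends the entry of $G$ with largest magnitude, together with its index.

**Proposition 3.** *Part 1 of Theorem 1 remains true when the $\delta$-greedy oracle is replaced by such a worker.*

*Proof.* See Section V-D. ∎

Noise satisfying (7) obeys the strong growth condition. If the worker sent a uniformly random entry instead, accelerated stochastic gradient descent would need only $O(d\sqrt\kappa)$ messages [17]. The loss of acceleration thus comes from the greedy choice.

## V. Proofs

We use without further comment that $\Lambda$ exceeds any needed multiple of $\log d$ depending only on $D$, and that $\Lambda\le d$.

### A. Proof of Lemma 1

The construction needs a smooth map that assigns many different binary addresses to separated points.

**Lemma 2.** *For every $A\ge1$ there is a constant $C$ with the following property. Let $d\ge2$, $\Lambda\ge C\log d$, $q\ge\Lambda n_0$ and $q\Lambda\le d$. There is a smooth map $\Phi=(\Phi_1,\dots,\Phi_q):\mathbb R^{n_0}\to([-1,1]^\Lambda)^q$ such that:*

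1. *For every unit vector $v$, $\|\partial_v\Phi\|\le\Lambda^3\sqrt{q\Lambda}$ and $\|\partial_v^2\Phi\|_1\le\Lambda^6\,q\Lambda$ everywhere.*
2. *Let $u_1,\dots,u_M$, with $M\le d^A$, have norms at most $d^A$ and pairwise distances at least $1$. Then there are at least $qM/2$ distinct pairs $(e,\Phi_e(u_t))$ with $\Phi_e(u_t)\in\{\pm1\}^\Lambda$.*

Lemma 2 is proved in Section V-E. We now prove Lemma 1 in six steps.

**Step 1) The function.** Set $a_1=1$ and

$$n_\ell=\nu K\Lambda^{3\ell},\quad b_\ell=\Lambda^{3(\ell-1)},\quad w_\ell=\frac{b_\ell}{a_\ell},\quad \rho_\ell=\frac{\sqrt K}{\Lambda^2w_\ell},\quad a_{\ell+1}=\frac{\rho_\ell}{\Lambda^4\sqrt{n_{\ell+1}}}.$$

Then $w_1=1$, $a_\ell\le1$, and $w_\ell^2/w_{\ell-1}^2=\nu\Lambda^{9\ell+6}$. Hence $\rho_\ell$ is decreasing and

$$w_D^2\le(\nu\Lambda^{12D})^{D-1}.\tag{8}$$

Let $y=(y_1,\dots,y_D)$ with $y_\ell\in\mathbb R^{n_\ell}$. For $\ell\ge2$, split $y_\ell$ into $q_\ell=n_\ell/\Lambda$ groups $y_{\ell,e}\in\mathbb R^\Lambda$. Since $\nu,\Lambda\le d$, there is $A=A(D)$ with

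$$\max\{J\nu^D,\ \sqrt{Dd}\,b_{D+1}/\rho_D\}\le d^A.\tag{9}$$

For $\ell\geq2$, fix a map $\Phi^\ell$ from Lemma 2 with $q=q_\ell$ and $n_0=n_1+\dots+n_{\ell-1}$. This is allowed because $q_\ell=\Lambda^2n_{\ell-1}\ge\Lambda n_0$.

We also fix two smooth functions.

- The function $\theta:\mathbb R\to[-12,12]$ is odd, with $0\le\theta'\le1$ and $|\theta''|\le1/8$. It has $\theta'=1$ on $[-3,3]$ and $\theta'=0$ outside $[-12,12]$. It acts on vectors entrywise.
- The function $\psi:\mathbb R^\Lambda\to\mathbb R$ is $\psi(v)=\eta v_1\chi(\|v\|^2)$. Here $\chi$ is a fixed cutoff equal to $1$ on $[0,1/16]$ and to $0$ on $[1/4,\infty)$. The absolute constant $\eta>0$ is small enough that $\|\nabla\psi\|\le1/8$ and $\|\nabla^2\psi\|\le1/8$.

Draw independent uniform signs $s_{1,i}$ and $s_{\ell,e,\sigma}$, where $\sigma\in\{\pm1\}^\Lambda$. Define

$$h(y)=\frac12\|y\|^2-\langle s_1,\theta(y_1)\rangle-\sum_{\ell=2}^D\big(P_\ell(y)+T_\ell(y_\ell)\big),$$

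where

$$P_\ell=a_\ell^2\big\langle\theta(y_\ell/a_\ell),\,\Phi^\ell(y_{<\ell}/\rho_{\ell-1})\big\rangle,\qquad T_\ell=a_\ell^2\sum_{e,\sigma}s_{\ell,e,\sigma}\,\psi(y_{\ell,e}/a_\ell-\sigma).$$

For each group, the terms of $T_\ell$ have disjoint supports. The terms $P_\ell$ contain no random signs.

Take $J$ copies of $h$ with independent signs, on disjoint coordinates of $x$, and substitute $y_\ell=w_\ell x_\ell$ in each. They occupy at most $2Jn_D\le2d/\Lambda$ coordinates. The others are called padding coordinates. Let $f$ be the sum of the copies, plus $x_i^2/2$ for each padding coordinate. Let $s$ collect the $n=Jn_1$ signs of level 1. We omit the copy index when it is clear.

**Step 2) Properties of the function.** For a unit vector $v=(v_1,\dots,v_D)$, Lemma 2 and $a_\ell\sqrt{n_\ell}=\Lambda^{-4}\rho_{\ell-1}$ give

$$|\partial_v^2P_\ell|\le\tfrac18\|v_\ell\|^2+2\Lambda^{-1}+12\Lambda^{-2},\qquad \|\nabla_{y_{<\ell}}P_\ell\|\le12\Lambda^{-5}\rho_{\ell-1}.$$

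Also $|\partial_v^2T_\ell|\le\|v_\ell\|^2/8$, and the term containing $s_1$ contributes at most $\|v_1\|^2/8$. Therefore $\frac12I\preceq\nabla^2h\preceq\frac32I$. Together with (8), this gives the claimed values of $\mu$ and $L$.

Write $\nabla_{y_\ell}h=r_\ell+z_\ell$, where $z_\ell=-\sum_{j>\ell}\nabla_{y_\ell}P_j$ and

$$r_1=y_1-s_1\odot\theta'(y_1),\qquad r_\ell=y_\ell-a_\ell\,\theta'(y_\ell/a_\ell)\odot\Phi^\ell-\nabla T_\ell\quad(\ell\ge2).$$

Here $\odot$ is the entrywise product. Let $g=\nabla f(x)$, so that $g_\ell=w_\ell(r_\ell+z_\ell)$. The bounds above yield

$$\|z_\ell\|\le\rho_\ell,\qquad \|r_\ell-y_\ell\|_\infty\le\tfrac98a_\ell,\qquad [g_\ell-w_\ell y_\ell]\le2b_\ell.\tag{10}$$

Changing $y_{>\ell}$ affects only $z_\ell$, and $\nabla h$ is $3/2$-Lipschitz. Hence

$$\|y_{\le\ell}-y'_{\le\ell}\|\le\rho_\ell\quad\Longrightarrow\quad\|g_\ell(y)-g_\ell(y')\|\le4w_\ell\rho_\ell.\tag{11}$$

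By (10), $\|\nabla h(0)\|\le\sum_\ell(2a_\ell\sqrt{n_\ell}+\rho_\ell)\le3\sqrt{n_1}$. Strong convexity of $h$ then gives $f(0)-f^\star\le9n$, which completes part 1.

If $\operatorname{sign}(y_{1,i})\ne s_{1,i}$, then $|r_{1,i}|=|y_{1,i}|+\theta'(y_{1,i})\ge1$. An uninformed point has more than $n/4$ such coordinates. Some copy contains at least $K$ of them, so $[g]\ge1-\Lambda^{-2}\ge1/2$. Stacking all copies, we also have $\|r_1\|\ge\sqrt n/2$ and $\|z_1\|\le\sqrt n/4$. Since $h-\min h\ge\|\nabla h\|^2/3$, we get $f(x)-f^\star\ge n/48$. This proves part 2.

Define the *active sign* of a coordinate $i$ at $y$ to be $s_{1,i}$ on level 1. On level $\ell\ge2$, it is $s_{\ell,e,\operatorname{sign}(y_{\ell,e})}$, where $e$ is the group containing $i$. The partial derivative $g_i$ is a deterministic function of the query and of this one sign. It does not depend on the sign if $|y_{\ell,i}|>12a_\ell$. For $\ell\ge2$, it also does not depend on the sign unless $y_{\ell,e}/a_\ell$ is at distance less than $1/2$ from a point of $\{\pm1\}^\Lambda$.

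**Step 3) The list oracle.** Padding coordinates are always visible, with $\tilde g_i=g_i$. For each copy and level, the oracle stores a list of earlier queries, called *centers*. It processes the copies in order, and the levels of each copy from $D$ down to $1$.

Level $D$ is *open* if $[w_jy_j]\le b_{D+1}$ for every $j\le D$. A level $\ell$ is *quiet* if it is open and $[\tilde g_\ell]\le b_\ell/\Lambda$. A level $\ell<D$ is open if level $\ell+1$ is quiet. Levels that are not open are *closed*. The vector $\tilde g_\ell$ is defined as follows.

- *Closed level.* The visible coordinates are those with $|y_{\ell,i}|>12a_\ell$. On them, set $\tilde g_{\ell,i}=w_\ell y_{\ell,i}$.
- *Open level.* Take the oldest center $y'$ of this copy and level with $\|y_{\le\ell}-y'_{\le\ell}\|\le\rho_\ell$. If there is none, store $y$ as a new center and put $y'=y$. For $\ell\ge2$, call group $e$ *displaced* if $\|y_{\ell,e}/a_\ell-\sigma\|<1/2$ for some $\sigma\in\{\pm1\}^\Lambda$ other than $\operatorname{sign}(y'_{\ell,e})$. All coordinates outside displaced groups are visible. On them, $\tilde g_\ell$ is $g_\ell(y')$ rounded to the grid $\Lambda^{-2}\mathbb Z$.

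Ties between entries are broken by index.

We now verify (5). Consider an open level. A displaced group has $\|y_{\ell,e}-y'_{\ell,e}\|\ge a_\ell/2$, so the number of invisible coordinates is at most

$$4\Lambda\rho_\ell^2/a_\ell^2=4K/(\Lambda^3b_\ell^2)<K.\tag{12}$$

On these coordinates $|r_{\ell,i}|\le3a_\ell$, so the restriction of $g_\ell$ to them has norm at most $7\sqrt\Lambda\,w_\ell\rho_\ell$. Adding (11) and the rounding error gives

$$[\tilde g_\ell-g_\ell]\le(5+7\sqrt\Lambda)\Lambda^{-2}\le1/\Lambda.\tag{13}$$

Next, consider a closed level $\ell$. Either level $D$ is closed, or some level $j>\ell$ is open and not quiet. In the first case, (10) gives $[g]\ge b_{D+1}-2b_D$. In the second, (13) gives $[g]\ge(b_j-1)/\Lambda$. In both cases $[g]\ge\Lambda^2b_\ell/2$, and (10) yields

$$[\tilde g_\ell-g_\ell]\le14b_\ell\le[g]/\Lambda.$$

If $J=1$, we add these bounds over the $D$ levels. If $K=1$, we take their maximum over all copies and levels. This proves part 3.

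**Step 4) A quiet query predicts hidden signs.** Suppose that level $\ell\ge2$ is quiet. By (10) and (13), $[r_\ell]\le3a_\ell/\Lambda$. Thus all but at most $K$ groups satisfy $\|r_{\ell,e}\|_\infty\le3a_\ell/\Lambda$.

Take such a group, and suppose that $\Phi^\ell_e(y_{<\ell}/\rho_{\ell-1})=\sigma\in\{\pm1\}^\Lambda$. By (10), $\|y_{\ell,e}\|_\infty\le3a_\ell$, so $\theta'=1$ on the group. With $v=y_{\ell,e}/a_\ell-\sigma$, we have

$$r_{\ell,e}=a_\ell v-\nabla_{y_{\ell,e}}T_\ell,\qquad\text{so}\qquad \|v\|\le\frac18+\frac3{\sqrt\Lambda}\le\frac14.$$

On this ball $\psi(v)=\eta v_1$. Hence $|v_1-\eta s_{\ell,e,\sigma}|\le3/\Lambda<\eta$, and

$$s_{\ell,e,\sigma}=\operatorname{sign}(v_1).\tag{14}$$

Both $\sigma$ and the right-hand side of (14) are determined by the query alone.

**Step 5) Short descriptions of a run.** Fix the random coins of the algorithm. The *record* of a level-$\ell$ center consists of the $3K$ largest and the $3K$ smallest entries of its rounded $g_\ell$, with their indices and their active signs at the center. At an open level, the rounded entries take at most $d^{O(D)}$ values. A record can therefore be written with $K\Lambda$ bits.

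An answer can also be written with $K\Lambda$ bits, given the query. For each listed coordinate, we write its index and active sign. We add either the grid value $\tilde g_i$ or a flag saying that $\tilde g_i$ is determined by the query.

For $\ell<D$, define the *level-$\ell$ code* to be the sequence of all level-$\ell$ records, over all copies, in order of creation. Define the level-$D$ code to be the sequence of answers.

We claim that the level-$\ell$ code and the signs of the other levels determine all queries and the output. For $\ell=D$ this is immediate. For $\ell<D$ we simulate the oracle.

The gradients of the other levels do not involve level-$\ell$ signs, so the simulator can compute them. If level $\ell$ is closed, its visible entries and their exact derivatives involve no signs. If it is open, the simulator identifies the center from the query, and reads the next record when the center is new.

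The displaced groups are determined by the query and the center. By (12), the record contains the $2K$ largest and the $2K$ smallest visible entries of this level. These decide whether the level is quiet, and they include every coordinate of the level that can be listed. Their groups are not displaced, so their exact derivatives depend only on recorded signs. This proves the claim.

**Step 6) Counting.** Let $M_\ell=J\nu^\ell$. Let $\mathcal E_\ell$ be the event that the level-$\ell$ code has at most $M_\ell$ items. The event $\mathcal E_D$ always holds.

Fix $2\le\ell\le D$, condition on the signs of all other levels, and put $M=M_{\ell-1}$. On $\mathcal E_\ell\setminus\mathcal E_{\ell-1}$, at least $M$ centers are created at level $\ell-1$. By Step 5, the first $M$ of them are determined by the level-$\ell$ code, their query times and their copy indices. After padding the code to full length, there are at most

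$$2^{K\Lambda M_\ell}(JM_D)^M\le2^{2K\Lambda M_\ell}$$

such descriptions.

Within a copy, the vectors $y_{<\ell}/\rho_{\ell-1}$ at these centers are pairwise at distance at least $1$. They have norms at most $d^A$, by (9) and because level $D$ is open. We discard all descriptions that violate these conditions.

By Lemma 2, each remaining description determines at least $q_\ell M/2$ distinct addresses of level-$\ell$ signs. For each address, the first center producing it gives a prediction through (14). Level $\ell$ is quiet whenever a center is created at level $\ell-1$. Thus, for the true description, at most $KM$ predictions are wrong. This is at most a quarter of them.

For a fixed description, the addresses and predictions do not depend on the level-$\ell$ signs. Since $q_\ell M\ge K\Lambda^2M_\ell$, inequality (20) and a union bound give

$$\mathbf P(\mathcal E_\ell\setminus\mathcal E_{\ell-1})\le2^{2K\Lambda M_\ell}e^{-K\Lambda^2M_\ell/16}\le2^{-\Lambda}.$$

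Finally, condition on the signs of levels $2,\dots,D$. On $\mathcal E_1$, every query and the output belong to a fixed set of at most $(M_D+1)2^{K\Lambda M_1}$ points. Each is informed with probability at most $e^{-n/8}$, where $n=K\Lambda^3M_1$. The probability that one of them is informed is thus at most $2^{-\Lambda}$. The total failure probability is at most $D2^{-\Lambda}\le1/4$, which proves part 4. ∎

### B. Proof of Theorem 1

**Step 1) A valid oracle.** Take an instance from Lemma 1 with $D\le p+1$, and put $\epsilon=2D/\Lambda\le\delta/100$. At an uninformed query, parts 2 and 3 of the lemma give

$$[\tilde g-g]\le\epsilon[g].\tag{15}$$

At such a query, return the set $S$ of the $K$ listed coordinates with largest $|\tilde g_i|$. Then $\|\tilde g_S\|=\|\tilde g\|_{(K)}$, so

$$\|g_S\|\ge\|g\|_{(K)}-2\|\tilde g-g\|_{(K)}\ge(1-\delta)\|g\|_{(K)}.$$

At an informed query, return the exact Top-$K$ entries. This oracle satisfies Assumption 2.

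Until the first informed query, its answers are functions of the list oracle's answers. By Lemma 1, if $N\le J\nu^D$, then with probability at least $3/4$ we have $f(\hat x)-f^\star\ge n/48\ge9n/600$. By averaging, the same holds for some fixed choice of signs. Replacing $f(x)$ by $c_1f(c_2x)$ gives the prescribed $\mu$ and $\Delta$, without changing the condition number or the validity of (3).

**Step 2) The parameters.** Let $D=p+1$. For part 2, take $J=1$ and

$$\nu=\big\lfloor\min\{d/K,\kappa^{1/p}\}/\Lambda^{13D}\big\rfloor.$$

The assumed bound on $N$, together with $N\ge1$, forces $\nu\ge1$. The dimension condition of Lemma 1 holds, and $3(\nu\Lambda^{12D})^p\le\kappa$. Moreover, $\nu^D\ge\min\{d/K,\kappa^{1/p}\}^D/\Lambda^E\geq N$.

For part 1, take $\nu=\lfloor\kappa^{1/p}/\Lambda^{13D}\rfloor$. If $\nu\ge1$, put $J=\lfloor d/(\nu\Lambda^{3D+1})\rfloor$, which is positive because $\kappa\le d^p$. The condition number is again at most $\kappa$, and

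$$J\nu^D\ge\frac{d\nu^p}{2\Lambda^{3D+1}}\ge\frac{d\kappa}{\Lambda^E}.$$

If $\nu=0$, then $\kappa<\Lambda^{13Dp}$, so $1\le N\le d/\Lambda^5$. In this case we apply Lemma 1 with depth one, $\nu=1$ and $J=\lfloor d/\Lambda^4\rfloor\ge N$. That instance has condition number at most $3$. ∎

### C. Proof of Proposition 2

Take the unscaled random instance $f$ from part 1 of Theorem 1, for the condition number $\kappa/(2\Lambda)$. It has $\mu=1/2$ and is $L$-smooth with $L=\kappa/(4\Lambda)$. Define

$$F(x)=f(x)+\frac{\Lambda L}2\langle\mathbf 1,x\rangle^2.$$

The diagonal bounds hold with $L_c=(\Lambda+1)L\le\kappa\mu$, and $F(0)-F^\star\le9n$. Write $\nabla F=g+t\mathbf 1$, where $t=\Lambda L\langle\mathbf 1,x\rangle$ is determined by the query. Put $\lambda=\|g\|_\infty$ and $\lambda_F=\|\nabla F\|_\infty$. We assume $t\ge0$, as the other case is symmetric.

**Step 1) Compare the two gradients.** There are at least $d/2$ padding coordinates, and on them $x_i=g_i$. By (10), each of the at most $2d/\Lambda$ other coordinates satisfies $|x_i-g_i/w_\ell^2|\le2$, where $\ell$ is its level. If $t>\lambda_F$, then every $g_i\le\lambda_F-t<0$, so

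$$0\le\sum_ix_i\le-(t-\lambda_F)\frac d2+\frac{4d}\Lambda.$$

In all cases $t\le\lambda_F+8/\Lambda$, and therefore

$$\lambda\le2\lambda_F+8/\Lambda.\tag{16}$$

**Step 2) Select a coordinate.** At an uninformed query, $\lambda\ge1/2$, so (16) gives $\lambda_F\ge\lambda/3$. Return the listed coordinate $i$ maximizing $|\tilde g_i+t|$. It maximizes this quantity over all visible coordinates.

An invisible coordinate $j$ has $|x_j|\le12$, and by (15) it has $|g_j+t|\le t+\epsilon\lambda$. If all visible coordinates satisfy $g_j\le-\gamma<0$, then

$$0\le\sum_jx_j\le-\gamma d/2+24d/\Lambda.$$

Hence some visible coordinate has $g_j\ge-48/\Lambda$. Combining these facts with (15),

$$|g_i+t|\ge\lambda_F-3\epsilon\lambda-48/\Lambda\ge(1-\delta)\lambda_F.$$

At informed queries we use exact selection.

**Step 3) Bound the error.** At the minimizer $x^F$ of $F$, (16) gives $\lambda\le8/\Lambda$. By (10), every level-1 coordinate has $|r_{1,i}|\le1/2$, and hence $|x_i^F-s_i|\le1/2$. An uninformed output thus has $\|\hat x-x^F\|^2\ge n/16$. Strong convexity gives $F(\hat x)-F^\star\ge n/64\ge9n/600$. We conclude by Lemma 1, averaging and rescaling, as in Section V-B. ∎

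### D. Proof of Proposition 3

We use the instance from part 1 of Theorem 1. At informed queries, set $G=g$. At an uninformed query, let $i_1,i_2$ be the two listed coordinates with largest $|\tilde g_i|$, in this order. Draw a fresh uniform sign $\xi$ and set

$$G_{i_1}=(1+\delta\xi)g_{i_1},\qquad G_{i_2}=(1-\delta\xi)g_{i_2},\qquad G_i=g_i\ \text{ otherwise}.$$

Then (7) holds. Let $\lambda=\|g\|_\infty$. By (15),

$$|g_{i_1}|\ge(1-2\epsilon)\lambda,\qquad |g_i|\le|g_{i_2}|+2\epsilon\lambda\quad\text{for } i\notin\{i_1,i_2\}.$$

We check that the largest entry of $G$ is at $i_1$ or $i_2$.

- If $\xi=1$, then $|G_{i_1}|>\lambda$.
- If $\xi=-1$ and $|g_{i_2}|\ge\lambda/4$, then $|G_{i_2}|>|g_{i_2}|+2\epsilon\lambda$.
- If $\xi=-1$ and $|g_{i_2}|<\lambda/4$, then $|G_{i_1}|\ge0.49\lambda>|g_{i_2}|+2\epsilon\lambda$.

The message is therefore a function of the list oracle's answer and of $\xi$. We regard $\xi$ as a coin of the algorithm and conclude as in Section V-B. ∎

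### E. Proof of Lemma 2

Let $U=d^A$, $\mathcal Q=[-\Lambda U,\Lambda U]^{n_0}$, and $\zeta(u)_i=\Lambda U\sin(u_i/U)$. Let $\Gamma:\mathbb R^{n_0}\to\mathbb R^{q\Lambda}$ have independent coordinates, each a centered Gaussian field with covariance $e^{-\|u-u'\|^2/2}$. Such a field has smooth sample paths.

Choose a smooth odd function $\tau:\mathbb R\to[-1,1]$ with $\tau(t)=1$ for $t\ge1/(400\Lambda)$, $|\tau'|=O(\Lambda)$ and $|\tau''|=O(\Lambda^2)$. We show that $\Phi=\tau\circ\Gamma\circ\zeta$ works with positive probability.

**Step 1) Derivative bounds.** For $j\in\{1,2\}$, $u\in\mathcal Q$ and unit vectors $v,z$, let $Z(u,v,z)=\langle z,\partial_v^j\Gamma(u)\rangle$. With $\omega\sim\mathcal N(0,I)$, its increments satisfy

$$\mathbf E|Z-Z'|^2=\mathbf E_\omega\big\|z\langle\omega,v\rangle^je^{\mathrm i\langle\omega,u\rangle}-z'\langle\omega,v'\rangle^je^{\mathrm i\langle\omega,u'\rangle}\big\|^2.$$

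The canonical metric thus has diameter at most $4$, and is at most an absolute constant times the Euclidean distance between the parameters. Its metric entropy at scale $t\le4$ is at most

$$(A+2)n_0\log d+O\big(q\Lambda\log(8/t)\big)=O\big(q\Lambda\log(8/t)\big).$$

By Dudley's and Markov's inequalities, with probability at least $3/4$,

$$\|\partial_v\Gamma\|,\ \|\partial_v^2\Gamma\|=O(\sqrt{q\Lambda})\quad\text{on }\mathcal Q,\text{ for all unit } v.\tag{17}$$

We have $\|\partial_v\zeta\|\le\Lambda$ and $\|\partial_v^2\zeta\|\le\Lambda$. For $H=\Gamma\circ\zeta$, the chain rule gives $\|\partial_vH\|=O(\Lambda\sqrt{q\Lambda})$ and $\|\partial_v^2H\|=O(\Lambda^2\sqrt{q\Lambda})$. Hence $\|\partial_v\Phi\|=O(\Lambda^2\sqrt{q\Lambda})$, and

$$\|\partial_v^2\Phi\|_1\le O(\Lambda^2)\|\partial_vH\|^2+O(\Lambda)\sqrt{q\Lambda}\,\|\partial_v^2H\|=O(\Lambda^4\,q\Lambda).$$

This proves part 1.

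**Step 2) Distinct addresses on a net.** Let $\mathcal X$ be a $d^{-3}$-net of $\mathcal Q$. Since $q\ge\Lambda n_0$, we can take $|\mathcal X|\le2^q$. Fix $M\le d^A$ net points $p_1,\dots,p_M$ at pairwise distances at least $\Lambda/3$. The covariance matrix $\Sigma$ of one coordinate of $\Gamma$ at these points satisfies

$$\|\Sigma-I\|\le Me^{-\Lambda^2/18}\le\beta:=1/(2Md).$$

The joint density of all $Mq\Lambda$ values is therefore at most

$$\Big(\frac{1+\beta}{1-\beta}\Big)^{Mq\Lambda/2}\le3$$

times the density of independent $\mathcal N(0,1+\beta)$ variables.

Call $(t,e)$ *bad* if $\Gamma_e(p_t)\in\mathbb R^\Lambda$ has an entry of magnitude at most $1/(200\Lambda)$, or has the same sign pattern as $\Gamma_e(p_{t'})$ for some $t'<t$. Under the independent law, given the values at all earlier pairs, a pair is bad with probability at most $1/200+M2^{-\Lambda}\le1/100$. Under the true law, at least half of the pairs are thus bad with probability at most

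$$3\cdot2^{qM}\cdot100^{-qM/2}=3\cdot5^{-qM}.$$

A union bound over $M$ and over the net points gives a failure probability of at most

$$\sum_{M\ge1}3\,(2/5)^{qM}\le1/4.\tag{18}$$

**Step 3) Arbitrary points.** Fix $\Gamma$ satisfying (17) and avoiding the failure event in (18). Let $u_1,\dots,u_M$ be as in part 2. Since $\cos1>1/2$, the points $\zeta(u_t)$ are pairwise at distance at least $\Lambda/2$. Their nearest net points $p_t$ are pairwise at distance at least $\Lambda/3$.

By (17), $\|\Gamma(\zeta(u_t))-\Gamma(p_t)\|\le1/(400\Lambda)$. For every pair $(t,e)$ that is not bad, $\Phi_e(u_t)$ is therefore the sign pattern of $\Gamma_e(p_t)$. There are at least $qM/2$ such pairs, and they give distinct values of $(e,\Phi_e(u_t))$. ∎

## VI. Conclusion

Nearly largest partial derivatives do not carry enough information for acceleration, even when their values are exact. For polynomially bounded condition numbers, plain greedy coordinate descent is optimal up to logarithmic factors among all algorithms that use only these derivatives. The same obstruction affects Top-$K$ sparsification, weighted greedy rules, and Top-1 sparsification of unbiased stochastic gradients.

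Our proof relies on a positive tolerance or on noise, and the case $\delta=0$ remains open. It also remains to decide whether randomized algorithms gain from a selection rule without memory, and to find the exact Top-$K$ complexity between consecutive powers of $d/K$.

## Appendix: Basic Facts

The function $[\cdot]$ is a norm. For a vector $v$ with at most $d$ entries,

$$\|v\|/\sqrt d\le[v]\le\min\{\|v\|_\infty,\ \|v\|/\sqrt K\}.\tag{19}$$

At most $K$ entries of $v$ have magnitude larger than $[v]$.

By Hoeffding's inequality, $m$ independent uniform signs satisfy

$$\mathbf P(\text{they agree with a fixed sign vector in at least }3m/4\text{ places})\le e^{-m/8}.\tag{20}$$

Dudley's inequality [18, Theorem 8.1.3] states that a separable centered Gaussian process $Z$ satisfies $\mathbf E\sup Z\le C\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt$. Here $C$ is absolute, and $\mathcal N(t)$ is the covering number at scale $t$ in the metric $(\mathbf E|Z-Z'|^2)^{1/2}$.
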